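# OBSERVATION COST OF NONEQUILIBRIUM BEYOND THE EXPONENT: THE SHARP CONSTANT WHEN REVERSIBLE COMPLETIONS RELAX TOO SLOWLY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N^*$ be the least expected number of snapshots, at least $\tau$ apart, that separates a fixed, fully observed, irreversible Markov chain from all finite hidden equilibrium models with both errors at most $\alpha$. For a nonnormal four-state generator $Q_4$, Petkov proved $\tau^{-1}\log N^*\to2\gamma$, where $\gamma=(701-\sqrt{158761})/126$. We prove
$$N^*\sim 2h_\alpha e^{2\gamma\tau},\qquad h_\alpha=(1-2\alpha)\log\frac{1-\alpha}{\alpha},$$
as $\tau\to\infty$, uniformly in $0<\alpha\le\alpha_0<1/2$. More generally, suppose that the slowest modes of a generator are reversible. Let $\gamma$ be the best residual gap of a reversible generator sharing these modes, and let $\beta$ be the residual damping of the target. If $\gamma$ lies strictly between the shared rates and $\beta$, then $N^*\sim(2h_\alpha/m)e^{2\gamma\tau}$, where $\log m$ is the largest von Neumann entropy of a dual optimizer of the gap problem. If $\beta$ exceeds the shared rates, $\beta\le\gamma$, and the leading residual term is not reversible, the exact order is $h_\alpha\tau^{-2k}e^{2\beta\tau}$, with $k$ the Jordan order. Under further hypotheses we find the constant there too. In a third regime, realized by a diagonalizable five-state generator, the order is $h_\alpha\tau^2e^{2\beta\tau}$. Some degenerate generators lie outside these regimes.

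**Mathematics Subject Classification (2020).** Primary 62M02; Secondary 62L10, 60J27, 82C05.
**Keywords.** nonequilibrium detection; hidden reversible models; sequential testing; sharp asymptotics; nonnormal generators.

## 1. Introduction

How many snapshots, to leading order, does it take to certify that a network is out of equilibrium? The observer watches a stationary chain with generator $Q$ and must wait at least $\tau$ between snapshots. Every finite reversible chain, seen through any labelling of its states, is a competing explanation. An exponential rate in $\tau$ leaves a subexponential factor in the cost $N^*$ undetermined. Our aim is to determine that factor.

The problem is due to Aznagulov [1], who found the order of $N^*$ for normal generators and bounds for nonnormal ones. Petkov [6, Theorem 7.1] proved, for an explicit nonnormal $Q_4$, fixed $\alpha$ and large $\tau$, that
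$$C^{-1}h_\alpha e^{2\gamma\tau}\le N^*\le C_{\alpha,\varepsilon}e^{(2\gamma+\varepsilon)\tau}\qquad(\varepsilon>0).$$
He extended the exponent to several families, leaving open the prefactor and the optimal dependence on $\alpha$.

Our results concern a space $S$ of modes on which $Q$ agrees with its time reversal. Let $\lambda$ be the largest rate in $S$ and $\beta$ the smallest damping of $Q$ on $S^\perp$. Let $\gamma$ be the supremum of the gaps on $S^\perp$ of *completions*, the reversible generators that agree with $Q$ on $S$. Assuming $\lambda<\min\{\beta,\gamma\}$, we prove the following, uniformly in $0<\alpha\le\alpha_0<1/2$.

(1) If $\gamma<\beta$, then $N^*\sim(2h_\alpha/m)e^{2\gamma\tau}$, where $m\ge1$ solves a finite-dimensional entropy problem (Theorem 7.1(A)). The number of shared modes and the transition graph are arbitrary, and eigenvectors may have ties.

(2) For $Q_4$, and for the class of [6, Theorem 10.1(iii)], $m=1$. For the $d$-site path families of [6, Theorem 9.1], $m=d$ (Section 8).

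(3) If $\beta\le\gamma$ and the level $\beta$ is not reversible (Section 4), then $N^*\asymp h_\alpha\tau^{-2k}e^{2\beta\tau}$. Suppose also that $\beta<\gamma$ and some completion has all rates positive. We then find the constant for gaps scheduled in advance. It is also the constant for all causal schedules when the leading term is non-oscillating or is a single normal rotation (Theorem 7.1(B)).

(4) Suppose the level $\beta<\gamma$ is reversible, but sharing it forces the best gap below $\beta$. If some completion has all rates positive, then $N^*\asymp h_\alpha\tau^2e^{2\beta\tau}$ (Theorem 7.1(C)).

The test behind the sharp constants is sequential, whereas the concentration bounds of [1, 6] require a count chosen independently of the data. Our main tool is a bound on the conditional drift of a score that holds at all times simultaneously, under every hidden null (Lemma 6.2).

**Scope.** The target is fixed, known and fully observed. No uniformity in $Q$ is claimed. In (3), for a general oscillating leading term, our bounds on the constant for causal schedules may differ by a factor up to the number of states. In (4) we obtain only the order. Remark 7.4 describes the generators that are not covered.

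## 2. Setting

Throughout, $Q$ is an irreducible, irreversible row generator on $\{1,\dots,n\}$ with stationary law $\pi$, and $\Pi=\mathbf 1\pi^\top$. The adjoint in $L^2(\pi)$ is $A^\sharp$, and $zz^\sharp$ is the map $f\mapsto\langle z,f\rangle_\pi z$. Put
$$\langle A,A'\rangle=\operatorname{tr}(A^\sharp A'),\qquad |A|_i^2=(AA^\sharp)_{ii}=\sum_j\frac{\pi_iA_{ij}^2}{\pi_j},\qquad \|A\|_2^2=\langle A,A\rangle=\sum_i|A|_i^2 .$$

**Definition 2.1** (Observation contract [1, 6])**.** A *null* is a finite stationary reversible continuous-time chain $Z$, possibly reducible, observed as $Y=\ell(Z)$ through a map $\ell$ into $\{1,\dots,n\}$. A procedure takes an initial snapshot and $N$ further snapshots, with gaps at least $\tau$. It may use the past record and private randomness to choose gaps, stop and decide. It must stop and reject with probability at most $\alpha$ under each null, and at least $1-\alpha$ under stationary $Q$. The infimum of $\mathbb E_QN$ is $N^*=N^*(Q,\tau,\alpha)$.

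We write $N^\circ\ge N^*$ for the infimum over procedures whose gaps are drawn in advance, independently of the chain. Their stopping rule may still use the record.

Fix $\alpha_0<1/2$. Asymptotic notation refers to $\tau\to\infty$ and is uniform in $0<\alpha\le\alpha_0$. The letters $c,K$ denote positive constants that do not depend on $\tau$, $\alpha$ or the null.

**Definition 2.2** (Sectors and completions)**.** A *sector* is a subspace $S\ni\mathbf 1$ with $QS\subset S$ and $Qf=Q^\sharp f$ for $f\in S$. Let $F$ be the orthogonal projector onto $X=S^\perp$. A *completion* of $S$ is a $\pi$-reversible generator $R$ with $R=Q$ on $S$. It is *positive* if all its off-diagonal entries are positive. Define
$$\lambda=\max\operatorname{spec}(-Q|_S),\qquad \beta=\min\operatorname{Re}\operatorname{spec}(-Q|_X),\qquad \gamma=\gamma(S)=\sup_R\min\operatorname{spec}(-R|_X).$$
The sector is *slow* if $\lambda<\min\{\beta,\gamma\}$.

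The space $X$ is nonzero, $F$ commutes with $Q$ and with every completion, and $(Q+Q^\sharp)/2$ is always a completion. The sector $\mathbb R\mathbf 1$ has the positive completions $r(\Pi-I)$, $r>0$. It therefore has $\gamma=\infty$ and is slow.

We use the minimax theorem [8] in the following form. If $U,U'$ are convex subsets of Euclidean spaces, $U$ is compact, and $f$ is continuous, concave on $U$ and convex on $U'$, then $\max_U\inf_{U'}f=\inf_{U'}\max_Uf$.

## 3. The entropy of the completion problem

Fix a sector. Let $\rho$ range over nonnegative self-adjoint operators of trace one with range in $X$, and put
$$\mathcal E(\rho)=\sup_R\operatorname{tr}(-\rho R),\qquad \operatorname{Ent}\rho=-\operatorname{tr}\rho\log\rho .$$
The function $\mathcal E$ is convex and lower semicontinuous, and minimax gives $\gamma=\min_\rho\mathcal E(\rho)$. For $\gamma<\infty$ define the *effective multiplicity*
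$$m=\max\{e^{\operatorname{Ent}\rho}:\mathcal E(\rho)=\gamma\}\in[1,\dim X].\tag{1}$$

**Lemma 3.1** (Least heat trace)**.** *If $\gamma<\infty$, then $\inf_R\|e^{\tau R}F\|_2^2\sim me^{-2\gamma\tau}$.*

*Proof.* The Gibbs variational principle gives $\log\operatorname{tr}(e^{2\tau R}F)=\max_\rho[\operatorname{Ent}\rho+2\tau\operatorname{tr}\rho R]$. By minimax,
$$2\gamma\tau+\log\inf_R\|e^{\tau R}F\|_2^2=\max_\rho\big[\operatorname{Ent}\rho-2\tau(\mathcal E(\rho)-\gamma)\big].$$
The right side is at least $\log m\ge0$. A maximizer $\rho_\tau$ therefore has $\mathcal E(\rho_\tau)\le\gamma+(\log n)/(2\tau)$, so all its limit points minimize $\mathcal E$. Hence the right side is at most $\operatorname{Ent}\rho_\tau\le\log m+o(1)$. □

Let $(u_a)$ be an orthonormal basis of $S\cap\mathbf 1^\perp$ with $Qu_a=-\lambda_au_a$. Write $\nabla_{ij}f=f_i-f_j$.

**Lemma 3.2** (Pointwise certificate)**.** *Let $\rho=\sum_bw_bw_b^\sharp$ with $w_b\in X$ and $\mathcal E(\rho)<\infty$. There are functions $\psi_a$ such that*
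$$\sum_b(\nabla_{ij}w_b)^2\le\sum_a\nabla_{ij}\psi_a\,\nabla_{ij}u_a\quad\text{for all }i,j,\qquad \sum_a\lambda_a\langle\psi_a,u_a\rangle_\pi=\mathcal E(\rho).$$

*Proof.* In the conductances $c_{ij}=\pi_iR_{ij}\ge0$, the number $\mathcal E(\rho)$ is the value of a feasible bounded linear program. Its objective is $\sum_{i<j}c_{ij}\sum_b(\nabla_{ij}w_b)^2$, and its constraints are $\sum_jc_{ij}\nabla_{ij}u_a=\lambda_a\pi_iu_a(i)$. Take $\psi_a(i)$ to be optimal dual multipliers. The two assertions are dual feasibility and equality of the primal and dual values. □

## 4. The leading residual term and its comparators

Let $S$ be slow. Let $k+1$ be the largest size of a Jordan block of $Q$ at an eigenvalue with real part $-\beta$. With $P_z$ the spectral projectors, set
$$G(t)=\frac1{k!}\sum_{\operatorname{Re}z=-\beta}e^{it\operatorname{Im}z}(Q-z)^kP_z,\qquad \varepsilon_\tau=\tau^ke^{-\beta\tau}.$$
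The function $G$ is real, bounded and not identically zero. The Jordan form gives
$$e^{(\tau+x)Q}F=\varepsilon_\tau\big(e^{-\beta x}G(\tau+x)+o(1)\big)\quad\text{uniformly in }x\ge0.\tag{2}$$
Every sequence of translates of $G$ has a uniformly convergent subsequence. The Fourier coefficients of the limit are unimodular multiples of those of $G$.

Call the level $\beta$ *reversible* if $G$ is a constant orthogonal projector. A constant $G$ is nilpotent when $k\ge1$ and idempotent when $k=0$. A reversible level thus has $k=0$ and $QG=Q^\sharp G=-\beta G$. Then $S^+=S\oplus\operatorname{ran}G$ is a sector, with largest rate $\beta$ and residual damping greater than $\beta$.

Let $M$ range over finite measures on $[0,\beta]$ whose values are nonnegative self-adjoint operators with range in $X$. Define
$$E_M(x)=e^{-\beta x}G(\tau+x)-\int e^{-rx}M(dr),$$
$$\Phi(\tau)=\inf_M\sup_{x\ge0}\|E_M(x)\|_2^2,\qquad \Psi(\tau)=\inf_M\sum_i\sup_{x\ge0}|E_M(x)|_i^2 .\tag{3}$$
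Both functions are bounded, and $\Phi\le\Psi\le n\Phi$. They depend continuously on the translate $G(\tau+\cdot)$ in the uniform norm.

**Lemma 4.1** (The approximation constants)**.**

(a) *If the level $\beta$ is not reversible, then $\inf_\tau\Phi(\tau)>0$.*

(b) *If $G$ is constant and $G_+$ is the positive part of $(G+G^\sharp)/2$, then $\Phi=\Psi=\|G\|_2^2-\|G_+\|_2^2$.*

(c) *Suppose $G(t)=\cos(\omega t)P+\sin(\omega t)J$, where $P$ is an orthogonal projector, $J^\sharp=-J$ and $J^2=-P$. Then, with $\nu$ ranging over finite nonnegative measures on $[0,\beta]$,*
$$\Phi(\tau)=\Psi(\tau)=\operatorname{rank}P\cdot\inf_\nu\sup_{x\ge0}\Big|e^{-\beta x+i\omega(\tau+x)}-\int e^{-rx}\nu(dr)\Big|^2 .$$

*Proof.* (a) Suppose $\Phi(\tau_j)\to0$. Taking $x=0$ bounds the masses of nearly optimal measures. Along a subsequence we obtain a limit $G_\infty$ of translates and a measure $M$ with $G_\infty(x)=\int e^{(\beta-r)x}M(dr)$. Since $G_\infty$ is bounded, $M$ is concentrated at $\beta$. Thus $G_\infty$, and hence $G$, is constant and self-adjoint. A nonzero self-adjoint operator is not nilpotent, so $G$ is an orthogonal projector.

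(b) The nonnegative self-adjoint operator nearest to $G$ is $G_+$, so $x=0$ gives the lower bound on $\Phi$. An atom $G_+$ at $r=\beta$ gives the same upper bound on $\Psi$.

(c) Orthogonal projection onto $\operatorname{span}\{P,J\}$ replaces $M$ by a measure $\nu P$ and does not increase $\|E_M(x)\|_2$. For such measures use $|aP+bJ|_i^2=(a^2+b^2)P_{ii}$. □

Hidden models can realize the terms subtracted in (3) while keeping the slow modes exact.

**Lemma 4.2** (Hidden comparators)**.** *Suppose $\beta<\gamma$ and $S$ has a positive completion. Fix an integer $p\ge1$ and a compact interval $\mathcal I\subset(0,\infty)$. There are $b>\beta$ and $\eta_0>0$ with the following property. For any $r_1,\dots,r_p\in\mathcal I$ and $z_1,\dots,z_p\in X$ with $\|z_l\|_\pi\le\eta_0$, there is an irreducible null with label law $\pi$ whose predictive probabilities are*
$$\Big[e^{tQ}(I-F)+\sum_le^{-r_lt}z_lz_l^\sharp\Big]_{ij}+O(e^{-b\tau}+\theta^2),\qquad\theta=\max_l\|z_l\|_\pi e^{-r_l\tau}.\tag{4}$$
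*Here we condition on any record with gaps at least $\tau$ and last label $i$, and predict the label $j$ after a gap $t\ge\tau$. The estimate is uniform in the record, $t$, $(r_l)$ and $(z_l)$.*

*Proof. Construction.* Mix a completion whose residual gap exceeds $\beta$ with a small multiple of a positive one. This gives a positive completion $R$ with residual gap $b>\beta$.

Put $r_0=\min\mathcal I$. On $\{\pm1\}^p$, let $L$ resample the configuration uniformly at rate $r_0$ and flip spin $\sigma_l$ at rate $(r_l-r_0)/2$. Then $L\sigma_l=-r_l\sigma_l$. For small fixed $\eta>0$, the generator
$$\mathcal G=R\otimes I+I\otimes L+\eta R\otimes L$$
has all off-diagonal entries bounded below by a positive constant. It is reversible for the product of $\pi$ and the uniform law. It acts as $R$ on functions of the first coordinate, which is the label, and as $L$ on functions of the spins.

Let $\Sigma=\operatorname{span}\{\sigma_l\}$ and define $A:\Sigma\to X$ by $A\sigma_l=z_l$. Let $\mathcal O$ be the orthogonal map equal to
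$$\begin{pmatrix}(I-AA^*)^{1/2}&-A\\A^*&(I-A^*A)^{1/2}\end{pmatrix}$$
on $X\oplus\Sigma$ and to the identity on its orthogonal complement. The operator $\mathcal O^*\mathcal G\mathcal O$ is self-adjoint and kills constants. For small $\eta_0$ its off-diagonal entries remain uniformly positive. It therefore generates a null, with a uniform spectral gap.

Its semigroup $P_t$ equals $e^{tQ}$ on $S$. For unit vectors $f,f'\in X$ and $t\ge\tau$,
$$\langle f',P_tf\rangle=\sum_le^{-r_lt}\langle z_l,f\rangle_\pi\langle z_l,f'\rangle_\pi+O(e^{-b\tau}),\qquad\|P_tf\|=O(\theta'),$$
where $\theta'=\theta+e^{-b\tau}$. This proves (4) for a record consisting of one label.

*Earlier observations.* Let $\mathsf E$ be conditional expectation given the label. The preceding bounds give
$$\|(I-\mathsf E)P_t\mathsf E\|=\|\mathsf EP_t(I-\mathsf E)\|=O(\theta').$$
Write the conditional density of the hidden state as $\mathbf 1_{\{i\}}/\pi_i+f$, with $\mathsf Ef=0$. The term $f$ changes the next label probabilities by $O(\theta'\|f\|)$. These probabilities are $\pi_j+o(1)$, so after the next observation the new remainder satisfies
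$$\|f_{\rm new}\|\le K(\theta'+e^{-c\tau}\|f\|).$$
Initially $f=0$. Hence $\|f\|=O(\theta')$ along every record, and (4) follows. □

## 5. Finite-lag approximation by weighted hidden models

Take a null with stationary law $\mu$, restricted to its support, and semigroup $P_t=e^{-tH}$. The operator $H$ is nonnegative and self-adjoint on $L^2(\mu)$. A *weighted model* is a null together with a function $g\ge0$ with $\|g\|_\mu=1$. Put $Vf=g\cdot(f\circ\ell)$, so that $\|Vf\|\le\|f\|_\infty$.

Define the self-adjoint operator $C(t)$ on $L^2(\pi)$ by $C(t)\mathbf 1=0$ and
$$\langle f,C(t)f'\rangle_\pi=\langle Vf,P_tVf'\rangle_\mu\qquad(f,f'\perp\mathbf 1).$$
Set $\Delta(t)=e^{tQ}-\Pi-C(t)$ and $d(t)=\langle g,(I-P_t)g\rangle$. The function $d$ is nonnegative and nondecreasing. For a finite nonempty $\mathcal X\subset[0,\infty)$, the *error* of the weighted model is
$$\epsilon=\max_{x\in\mathcal X}\|\Delta(\tau+x)\|_2+d(\tau).$$
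Let $D_{\mathcal X}(\tau)$ be the infimum of the error over all weighted models.

**Theorem 5.1** (Separation)**.** *Let $S$ be slow.*

(i) *If $\gamma<\beta$, then $D_{\{0,1\}}(\tau)\ge(1-o(1))\sqrt m\,e^{-\gamma\tau}$.*

(ii) *For each $\eta>0$ there is a finite $\mathcal X$ with $D_{\mathcal X}(\tau)\ge(\sqrt{\Phi(\tau)}-\eta)\varepsilon_\tau$ for all large $\tau$.*

(iii) *If the level $\beta$ is reversible and $\gamma(S^+)<\beta$, then $D_{\{0,1\}}(\tau)\ge c\tau^{-1}e^{-\beta\tau}$ for all large $\tau$.*

*Proof.* The first four steps apply to any sector with $\gamma<\infty$, slow or not. Fix $\rho$ attaining (1) and its certificate from Lemma 3.2. Consider a weighted model with error $\epsilon$ on $\{0,1\}$. For a small fixed $c>0$, put
$$\zeta^2=\tau e^{\lambda\tau}\epsilon+\sqrt\epsilon+e^{-c\tau},$$
and assume $\zeta\le1$. All implied constants are independent of the model.

*Marginals.* For $s\le\tau$ we have $\|(I-P_s)g\|^2\le d(\tau)\le\epsilon$. For a fixed $f\perp\mathbf 1$, it follows that
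$$|\langle g,Vf\rangle|\le\|P_{\tau/2}Vf\|+\sqrt\epsilon\,\|f\|_\infty=\langle f,C(\tau)f\rangle_\pi^{1/2}+\sqrt\epsilon\,\|f\|_\infty=O(\zeta^2).$$
Apply this to the centred product of two fixed functions:
$$\langle Vf,Vf'\rangle=\langle g,V(ff')\rangle=\langle f,f'\rangle_\pi+O(\zeta^2).\tag{5}$$

*Shared modes.* For $y>0$ and $\tau\ge1$,
$$(1-y)^2\le1-(1+\tau)y^\tau+\tau y^{\tau+1}.$$
Equality holds at $\tau=1$, and the $\tau$-derivative of the right side is $y^\tau[y-1-\log y+\tau(y-1)\log y]\ge0$. Also $|y^s-1|\le|y-1|$ for $0<s\le1$. Spectral calculus with $y=e^{\lambda_a-H}$ gives, for such $s$,
$$\begin{aligned}\|(P_s-e^{-\lambda_as})Vu_a\|^2\le{}&\|Vu_a\|^2-(1+\tau)e^{\lambda_a\tau}\langle u_a,C(\tau)u_a\rangle_\pi\\&+\tau e^{\lambda_a(\tau+1)}\langle u_a,C(\tau+1)u_a\rangle_\pi=O(\zeta^2).\end{aligned}\tag{6}$$
The last step uses (5) and $\langle u_a,e^{tQ}u_a\rangle_\pi=e^{-\lambda_at}$.

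*Short times.* The numbers $J_{ij}=\langle V\mathbf 1_{\{i\}},P_sV\mathbf 1_{\{j\}}\rangle$ are nonnegative and symmetric, and
$$\tfrac12\sum_{i,j}J_{ij}\nabla_{ij}f\,\nabla_{ij}f'=\langle Vf,(I-P_s)Vf'\rangle-\langle V(ff'),(I-P_s)g\rangle .$$
The last term is $O(\zeta)$. Sum the certificate against $J$ and use (5) and (6):
$$\sum_b\langle Vw_b,(I-P_s)Vw_b\rangle\le\sum_a(1-e^{-\lambda_as})\langle\psi_a,u_a\rangle_\pi+O(\zeta)=\gamma s+O(s^2+\zeta).$$
By (5) again,
$$\operatorname{tr}\rho C(s)\ge1-\gamma s-K(s^2+\zeta),\qquad0<s\le1.$$

*Interpolation.* Put $p=s/\tau$ and $q=2/(2-p)$. Let $(f_l)$ be an orthonormal eigenbasis of $FC(s)F$ in $X$. Jensen's inequality for the spectral measure of $Vf_l$, together with (5), gives
$$\langle f_l,C(s)f_l\rangle_\pi\le(1+K\zeta)\langle f_l,C(\tau)f_l\rangle_\pi^{\,p}.$$
In Schatten norms this implies $\|FC(s)F\|_{2/p}\le(1+K\zeta)\|FC(\tau)F\|_2^p$. Hölder's inequality for traces now yields
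$$\|\rho\|_q\,\|FC(\tau)F\|_2^{s/\tau}\ge1-\gamma s-K(s^2+\zeta).\tag{7}$$
Here $\|\rho\|_q\le1$ and $\log\|\rho\|_q=-\frac p2\log m+O(p^2)$.

*Part (i).* We may assume $\epsilon\le\sqrt m\,e^{-\gamma\tau}$. Since $\lambda<\gamma$, the number $\zeta$ is exponentially small. Taking $s=\tau^{-2}$ in (7) gives
$$\log\|FC(\tau)F\|_2\ge-\gamma\tau+\tfrac12\log m-O(1/\tau).$$
Finally $\epsilon\ge\|FC(\tau)F\|_2-\|e^{\tau Q}F\|_2$, and the last norm is $o(e^{-\gamma\tau})$.

*Part (ii).* Suppose the claim fails for some $\eta$. Choose increasing finite sets $\mathcal X_j\ni0$ with dense union. There are $\tau_j\to\infty$ and weighted models whose errors on $\mathcal X_j$ are below $(\sqrt{\Phi(\tau_j)}-\eta)\varepsilon_{\tau_j}$. By the spectral theorem,
$$FC(\tau_j+x)F=\varepsilon_{\tau_j}\int_{[0,\infty)} e^{-rx}M_j(dr)$$
with nonnegative operator measures $M_j$. Their masses are bounded, by (2) at $x=0$. For $b>\beta$, their masses on $[b,\infty)$ are $O(e^{-b\tau_j}/\varepsilon_{\tau_j})\to0$.

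Pass to a subsequence along which $M_j\to M$ weakly, $G(\tau_j+\cdot)\to G_\infty$ uniformly, and $\Phi(\tau_j)\to\Phi_\infty$. The measure $M$ lives on $[0,\beta]$. By (2), density and continuity,
$$\sup_{x\ge0}\Big\|e^{-\beta x}G_\infty(x)-\int e^{-rx}M(dr)\Big\|_2\le\sqrt{\Phi_\infty}-\eta .$$
Using this $M$ in (3) contradicts $\Phi(\tau_j)\to\Phi_\infty$.

*Part (iii).* Otherwise some sequence of models has $\epsilon=o(\tau^{-1}e^{-\beta\tau})$. Apply (7) to $S^+$, with residual projector $F^+$. Its largest rate is $\beta$, so $\zeta\to0$. Moreover $\|F^+C(\tau)F^+\|_2\le e^{-\beta\tau}$ eventually. For each fixed $s\in(0,1]$ we obtain $e^{-\beta s}\ge1-\gamma(S^+)s-Ks^2$. Letting $s\downarrow0$ gives $\beta\le\gamma(S^+)$, a contradiction. □

## 6. Centred scores and the compensator lemma

Fix a finite $\mathcal X$, and let $\delta=\delta_\tau$ satisfy
$$e^{-K\tau}\le\delta\le D_{\mathcal X}(\tau).\tag{8}$$
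The null $(Q+Q^\sharp)/2$ with $g=1$ has $d=0$ and error $O(e^{-c\tau})$. Hence $\delta=O(e^{-c\tau})$, and $b=\tau^2\delta$ tends to zero.

**Lemma 6.1** (Scores)**.** *For large $\tau$ there are a probability law $\xi$ on $\tau+\mathcal X$ and scores $s_t(i,j)$, bounded uniformly in $\tau$, with the following properties. Write $s=s_t(Y_0,Y_t)$, where $t\sim\xi$ is independent of the chain.*

(a) *Under $Q$, we have $\mathbb Es\sim\delta$, $\mathbb Es^2\to1$ and $\max_i|\mathbb E(s\mid Y_0=i)|\to0$.*

(b) *Under any null, put $v(z)=\mathbb E(s\mid Z_0=z)$ and $T=\sum_t\xi_tP_t$. Viewing $v$ as a multiplication operator on $L^2(\mu)$,*
$$bv+\tau\delta^2\preceq I-T.\tag{9}$$

*Proof. Convex separation.* Call $A$ *centred* if $A\mathbf 1=A^\sharp\mathbf 1=0$. Each $\Delta(t)$ is centred. The tuples $((\Delta(t))_{t\in\tau+\mathcal X},d(\tau))$ of weighted models form a convex set, since models can be mixed by disjoint union. Minimax gives centred $B_t$ with $\varsigma=\sum_t\|B_t\|_2\le1$ and
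$$\sum_t\langle B_t,\Delta(t)\rangle+d(\tau)\ge\delta\quad\text{for every weighted model.}$$
Evaluating at $(Q+Q^\sharp)/2$ shows $\delta\le K\varsigma e^{-c\tau}$, so $b/\varsigma\to0$. Discard the zero $B_t$, and put $\xi_t=\|B_t\|_2/\varsigma$ and $A_t=B_t/\|B_t\|_2$. Then
$$\sum_t\xi_t\langle A_t,C(t)\rangle\le\bar a-\delta+d(\tau)/\varsigma,\qquad\bar a=\sum_t\xi_t\langle A_t,e^{tQ}\rangle=o(1).\tag{10}$$

*Moving the weight to one endpoint.* Let $A$ be centred with $\|A\|_2\le2$, and let $a(i,j)=A_{ij}/\pi_j$ be its kernel. Abbreviate $a=a(Y_0,Y_t)$, $g_0=g(Z_0)$ and $g_1=g(Z_t)$. Then $\mathbb E(g_0g_1a)=\langle A,C(t)\rangle$. With $\chi(t)=\operatorname{tr}C(t)\ge0$, we claim
$$\mathbb E(g_0^2a)\le\langle A,C(t)\rangle+K_1\sqrt{d(t)\chi(t)}+K_1d(t),\tag{11}$$
where $K_1$ depends only on $\pi$.

By reversibility, $Z_0$ and $Z_t$ are conditionally independent and identically distributed given $Z_{t/2}$. Put $\tilde g_l=g_l-(P_{t/2}g)(Z_{t/2})$ for $l=0,1$. Then $\mathbb E\tilde g_l^2=d(t)$ and
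$$g_0^2-g_0g_1=g_1\tilde g_0-g_0\tilde g_1+\tilde g_0(\tilde g_0-\tilde g_1).$$
Condition on $(Z_0,Z_{t/2})$ and apply Cauchy–Schwarz. Since each $a(i,\cdot)$ is orthogonal to $\mathbf 1$,
$$|\mathbb E(g_1\tilde g_0a)|^2\le d(t)\sum_i\|P_{t/2}Va(i,\cdot)\|^2\le d(t)\chi(t)\sum_i\|a(i,\cdot)\|_\pi^2.$$
The second term is handled in the same way, using the columns of $a$. The third contributes at most $2\|a\|_\infty d(t)$. This proves (11).

*A trace penalty.* Define
$$s_t(i,j)=\frac{[A_t-K_1^2b(I-\Pi)]_{ij}}{\pi_j}-\bar a+\delta-\frac\delta\tau .$$
The bracketed operator is centred and has $\|\cdot\|_2$-norm $1+o(1)$. Since $e^{tQ}=\Pi+O(e^{-c\tau})$, the last two assertions of (a) follow. For the first,
$$\mathbb E_Qs=\delta-\delta/\tau-K_1^2b\sum_t\xi_t\operatorname{tr}(e^{tQ}-\Pi)\sim\delta .$$

For (b), take a unit $g\ge0$ and put $\bar d=\langle g,(I-T)g\rangle=\sum_t\xi_td(t)\ge d(\tau)$. Combine (10), (11) and $K_1\sqrt{d\chi}-K_1^2b\chi\le d/(4b)$. For large $\tau$,
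$$\langle g,vg\rangle\le-\frac\delta\tau+\Big(\frac1\varsigma+\frac1{4b}+K_1\Big)\bar d\le-\frac\delta\tau+\frac{\bar d}b .$$
This is (9) on nonnegative functions. It extends to all $g$ because $\langle g,Tg\rangle\le\langle|g|,T|g|\rangle$. □

Now sample with independent gaps of law $\xi$. From here on, $Z_j$ and $Y_j$ denote the hidden state and the label at the $j$th snapshot.

**Lemma 6.2** (Compensator lemma)**.** *For large $\tau$, every null and every $y>0$,*
$$\Pr\Big\{\sup_{l\ge0}\ \delta\sum_{j=0}^lv(Z_j)>y\Big\}\le\delta^{-2}e^{-\tau^2y}.$$

*Proof.* By (9), $0\preceq T\preceq1-bv-\tau\delta^2\preceq e^{-bv-\tau\delta^2}$. Thus $e^{bv/2}Te^{bv/2}$ has norm at most $e^{-\tau\delta^2}$. Since $b\|v\|_\infty\to0$,
$$\mathbb E\exp\Big(b\sum_{j=0}^lv(Z_j)\Big)=\big\langle e^{bv/2},(e^{bv/2}Te^{bv/2})^le^{bv/2}\big\rangle_\mu\le2e^{-l\tau\delta^2}.$$
Apply Markov's inequality and sum over $l$. The result is at most $4(\tau\delta^2)^{-1}e^{-\tau^2y}$. □

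## 7. The sharp cost

**Theorem 7.1** (Constants and exact orders)**.** *Let $S$ be a slow sector of an irreducible irreversible generator $Q$. The following hold as $\tau\to\infty$, uniformly in $0<\alpha\le\alpha_0<1/2$.*

(A) *If $\gamma<\beta$, then, with $m$ as in (1),*
$$N^*\sim N^\circ\sim\frac{2h_\alpha}{m}\,e^{2\gamma\tau}.$$

(B) *If $\beta\le\gamma$ and the level $\beta$ is not reversible, then $N^*\asymp h_\alpha\tau^{-2k}e^{2\beta\tau}$. If in addition $\beta<\gamma$ and $S$ has a positive completion, then*
$$N^\circ\sim\frac{2h_\alpha}{\Phi(\tau)}\tau^{-2k}e^{2\beta\tau},\qquad N^*\ge(1-o(1))\frac{2h_\alpha}{\Psi(\tau)}\tau^{-2k}e^{2\beta\tau}.$$
*Under these additional hypotheses, $N^*\sim N^\circ$ in cases (b) and (c) of Lemma 4.1.*

(C) *If the level $\beta$ is reversible, $\gamma(S^+)<\beta<\gamma$, and $S$ has a positive completion, then $N^*\asymp h_\alpha\tau^2e^{2\beta\tau}$.*

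### 7.1. Upper bound: a sequential test with Wald's boundaries

**Proposition 7.2.** *If (8) holds, then $N^\circ\le(2+o(1))h_\alpha/\delta^2$.*

*Proof.* Let $s_j$ be the score of transition $j$ and put $W_l=\prod_{j=1}^l(1+\delta s_j)$. Fix $\eta>0$ and set
$$L=\log\frac{1-\alpha}\alpha,\qquad\Lambda=(1+\eta)L.$$
Stop at the first $N$ with $|\log W_N|\ge\Lambda$, and reject if $\log W_N>0$. The overshoot is $O(\delta)$. The number $L$ is bounded away from zero, $h_\alpha=L\tanh(L/2)$, and
$$(1+e^{L'})^{-1}\le\alpha e^{-(L'-L)/2}\qquad(L'\ge L).\tag{12}$$

*False alarms.* Under a null, $W_l\exp(-\delta\sum_{j<l}v(Z_j))$ is a supermartingale for the hidden history, because $1+\delta v\le e^{\delta v}$. Put $y=\Lambda/\sqrt\tau$, and let $\sigma$ be the first $l$ with $\delta\sum_{j\le l}v(Z_j)>y$. Then $\mathbb EW_{N\wedge\sigma\wedge l}\le e^y$.

The stopped process is always at least $w=e^{-\Lambda}(1-K\delta)$. It is at least $e^\Lambda$ once the test has rejected. Let $l\to\infty$ and use Lemma 6.2:
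$$\Pr\{\text{reject}\}\le\frac{e^y-w}{e^\Lambda-w}+\delta^{-2}e^{-\tau^{3/2}\Lambda}.$$
Since $e^y-w\le(1-w)e^{y/(1-w)}$, the first term is at most $e^{o(1)\Lambda}/(1+e^\Lambda)$. By (8), the second is $o(e^{-\Lambda})$. By (12), their sum is at most $\alpha$ for large $\tau$, uniformly in $\alpha$ and the null.

*Power.* Work under $Q$. The sampled kernel is $P=\sum_t\xi_te^{tQ}=\Pi+o(1)$. For a function $f$, put $\hat f=\sum_{j\ge0}P^j(f-\pi(f))$. Then $f+P\hat f=\hat f+\pi(f)$ and $\|\hat f\|_\infty=O(\|f\|_\infty)$.

First take $f(i)=\mathbb E_i\log(1+\delta s_1)$. Lemma 6.1(a) gives $\pi(f)\sim\delta^2/2$, and $\log W_l+\hat f(Y_l)-l\pi(f)$ is a martingale. Stopping at $N\wedge l$ and letting $l\to\infty$ shows that $\mathbb E_QN<\infty$. With $p=\Pr_Q\{\text{accept}\}$, it also gives
$$(1+o(1))\frac{\delta^2}2\,\mathbb E_QN=(1-2p)\Lambda+o(1).\tag{13}$$

Next fix $\kappa>0$ with $\kappa\ne1$, and take $f(i)=\mathbb E_i(1+\delta s_1)^{-\kappa}-1$. Lemma 6.1(a) gives $\|f\|_\infty=o(\delta)$ and $\pi(f)\sim\frac12\kappa(\kappa-1)\delta^2$. Hence
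$$\mathbb E_i\big[(1+\delta s_1)^{-\kappa}(1+\hat f(Y_1))\big]=1+\hat f(i)+\big(\tfrac12\kappa(\kappa-1)+o(1)\big)\delta^2 .$$
For large $\tau$, the process $W_l^{-\kappa}(1+\hat f(Y_l))$ is therefore a supermartingale if $\kappa<1$ and a submartingale if $\kappa>1$. It is bounded up to time $N$. Optional stopping compares $pe^{\kappa\Lambda}+(1-p)e^{-\kappa\Lambda}$ with $1+o(1)$, and gives
$$p\le\frac{1+o(1)}{1+e^{\kappa\Lambda}}\quad(\kappa<1),\qquad p\ge\frac{1-o(1)}{1+e^{\kappa\Lambda}}\quad(\kappa>1).$$
With $\kappa=(1+\eta/2)/(1+\eta)$, the first bound and (12) give $p\le\alpha$ for large $\tau$.

*Expected count.* With $\kappa=1+\eta$, the second bound gives
$$1-2p\le\tanh\big((1+\eta)^2L/2\big)+o(1)\le(1+\eta)^2\tanh(L/2)+o(1).$$
By (13), $\mathbb E_QN\le(2+o(1))(1+\eta)^3h_\alpha/\delta^2$. Let $\eta\downarrow0$. □

### 7.2. Lower bound: information in the stopped record

**Proposition 7.3.** *Let $a_\tau\to0$. Suppose that for each large $\tau$ some null with label law $\pi$ has predictive probabilities $[e^{tQ}-\Gamma(t)]_{ij}+o(a_\tau)$, uniformly in the record and in $t\ge\tau$. Suppose also that $\sup_{t\ge\tau}\|\Gamma(t)\|_2=O(a_\tau)$. Then*
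$$2h_\alpha\le(N^*+1)\Big(\sum_i\sup_{t\ge\tau}|\Gamma(t)|_i^2+o(a_\tau^2)\Big),\qquad 2h_\alpha\le(N^\circ+1)\Big(\sup_{t\ge\tau}\|\Gamma(t)\|_2^2+o(a_\tau^2)\Big).$$

*Proof.* Both predictive laws tend uniformly to $\pi$. By Taylor expansion, a step from label $i$ with gap $t$ has conditional relative entropy $\varphi_t(i)+o(a_\tau^2)$, where $\varphi_t(i)=|\Gamma(t)|_i^2/(2\pi_i)$. The initial label and the observer's choices contribute nothing.

Take an admissible procedure with $\mathbb E_QN<\infty$ and gaps $t_j$. Apply the chain rule to the record up to $N\wedge l$, and data processing to the event $\{N\le l,\text{ reject}\}$. Letting $l\to\infty$ gives
$$h_\alpha\le\mathbb E_Q\sum_{j=1}^N\varphi_{t_j}(Y_{j-1})+o(a_\tau^2)\,\mathbb E_QN.$$
The sum is at most $\sum_{j=0}^N\varphi(Y_j)$, where $\varphi=\sup_{t\ge\tau}\varphi_t$. The event $\{N\ge j\}$ is decided before $Y_j$ is seen, and the conditional law of $Y_j$ is then $\pi+o(1)$. The expectation is therefore at most $(\pi(\varphi)+o(a_\tau^2))(\mathbb E_QN+1)$. This proves the first inequality.

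For the second, condition on the prescheduled gaps. Apply the same argument to $\sum_{j=0}^N\varphi_{t_{j+1}}(Y_j)$, using $\pi(\varphi_t)=\|\Gamma(t)\|_2^2/2$. □

### 7.3. Proof of Theorem 7.1

All upper bounds follow from Theorem 5.1 and Proposition 7.2. In (B) we also use Lemma 4.1(a) and let $\eta\downarrow0$. It remains to choose the nulls in Proposition 7.3.

*(A).* By Lemma 3.1, choose completions $R=R_\tau$ with $\|e^{\tau R}F\|_2^2\sim me^{-2\gamma\tau}$. With identity labels, $\Gamma(t)=e^{tQ}F-e^{tR}F$. The first term is $o(e^{-\gamma\tau})$ uniformly in $t\ge\tau$. By self-adjointness, each $|e^{tR}F|_i^2=(e^{2tR}F)_{ii}$ is nonincreasing in $t$. Thus
$$\sum_i\sup_{t\ge\tau}|\Gamma(t)|_i^2\le(m+o(1))e^{-2\gamma\tau}.$$

*(B), order.* There are completions with $\|e^{\tau R}F\|_2=O(e^{-\beta\tau})$. This follows from the definition of $\gamma$ if $\gamma>\beta$, and from Lemma 3.1 if $\gamma=\beta$. By (2), they give $\sup_{t\ge\tau}\|\Gamma(t)\|_2=O(\varepsilon_\tau)$.

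*(B), constants.* It suffices to work along a sequence with $G(\tau+\cdot)\to G_\infty$ uniformly. Choose $M$ nearly optimal for $G_\infty$ in either problem of (3).

We may take $M$ finitely supported in $(0,\beta)$. Indeed, $r\mapsto(e^{-rx})_{x\ge0}$ is continuous in the uniform norm on $(0,\beta]$, so the part of $M$ on $(0,\beta]$ can be discretized. If $M$ has an atom $M_0$ at zero, write $E_M(x)=f(x)-M_0$, where $f(x)\to0$ as $x\to\infty$. Moving the atom to $r>0$ gives $f(x)-e^{-rx}M_0$, which converges locally uniformly to $E_M$ as $r\downarrow0$. For any seminorm, its size is also at most $|f(x)|+|M_0|$, and $|M_0|\le\sup_x|E_M(x)|$. So each supremum in (3) increases by an arbitrarily small amount.

Write $M$ as a sum of atoms $v_lv_l^\sharp$ at points $r_l\in(0,\beta)$. Apply Lemma 4.2 with $z_l=(\varepsilon_\tau e^{r_l\tau})^{1/2}v_l$. Then $z_l\to0$ because $r_l<\beta$, and $\theta^2=o(\varepsilon_\tau)$ because $r_l>0$. By (2) and (4), Proposition 7.3 applies with $a_\tau=\varepsilon_\tau$ and $\Gamma(\tau+x)=\varepsilon_\tau E_M(x)$. This gives both lower bounds.

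*(C).* Let $(v_l)$ be an orthonormal basis of $\operatorname{ran}G$. Apply Lemma 4.2 with $\mathcal I=[\beta/2,\beta]$, $z_l=e^{-y/2}v_l$ and $r_l=\beta-y/\tau$, where $y$ is a large constant. The remainder in (4) is $o(\tau^{-1}e^{-\beta\tau})$, and so is $e^{tQ}F-e^{-\beta t}G$ for $t\ge\tau$. We may therefore take
$$\Gamma(\tau+x)=e^{-\beta(\tau+x)}(1-e^{yx/\tau})G.$$
This is $O(\tau^{-1}e^{-\beta\tau})$ uniformly in $x\ge0$, which completes the proof. □

*Remark* 7.4 (What is covered). Start from $S=\mathbb R\mathbf 1$. If neither (A) nor (B) applies, the level $\beta\le\gamma$ is reversible. If $\gamma(S^+)>\beta$, then $S^+$ is slow, and we repeat with $S^+$. This process terminates. The theorem thus gives the exact order for every irreversible $Q$, unless the process ends at a reversible level where one of the following holds:

- $\beta$ equals $\gamma(S)$ or $\gamma(S^+)$;
- $S$ has no positive completion.

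The second exception cannot occur if $Q_{ij}+Q_{ji}>0$ for all $i\ne j$.

## 8. Explicit targets

### 8.1. One ordered slow mode

Petkov's generator is
$$Q_4=\frac1{383160}\begin{pmatrix}-357728&295735&1126&60867\\160327&-767390&606361&702\\194566&238825&-759812&326421\\2835&232830&152325&-387990\end{pmatrix}.$$
It satisfies $Q_4u=Q_4^\sharp u=-u$ for $u=(-10,-1,2,9)^\top$. For $S=\operatorname{span}\{\mathbf 1,u\}$, the computations in [6, Sections 3–4] give $\beta=254/103$ and $\gamma=\gamma_4:=(701-\sqrt{158761})/126\in(2,\beta)$.

**Corollary 8.1.** *Suppose $Qu=Q^\sharp u=-\lambda u$, where $\lambda>0$ and $u$ has distinct entries. If $\gamma<\beta$ for $S=\operatorname{span}\{\mathbf 1,u\}$, then $N^*\sim2h_\alpha e^{2\gamma\tau}$. In particular,*
$$N^*(Q_4,\tau,\alpha)\sim2(1-2\alpha)\log\frac{1-\alpha}\alpha\;e^{2\gamma_4\tau},$$
*and the same equivalent holds for each member of the box in [6, Theorem 8.1].*

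*Proof.* By [6, Lemmas 3.1 and 10.2], there is a birth–death completion $B$ with $-R\preceq-B$ for all completions $R$. Its eigenvalues are simple and its gap is $\lambda$. Thus $S$ is slow and $\mathcal E(\rho)=\operatorname{tr}(-\rho B)$. The unique minimizer has rank one, so $m=1$. The members of the box have the same $\pi,u,\lambda$ as $Q_4$ and residual damping above $\gamma_4$. □

### 8.2. Path families

Let $\widehat Q=\sum_{i\le d}Q_i^{(i)}+\sum_{i<d}\eta_iQ_i^{(i)}Q_{i+1}^{(i+1)}$ on $\{1,2,3,4\}^d$, as in [6, Section 9]. Each $Q_i$ belongs to the box, $1/2000\le\eta_i\le1/1000$, and superscripts indicate the coordinate acted on.

**Corollary 8.2.** *For each fixed $d\ge2$ and each such $\widehat Q$, we have $N^*\sim(2h_\alpha/d)e^{2\gamma_4\tau}$.*

*Proof.* Let $S$ be spanned by the products $\prod_{i\in I}u(x_i)$ with $|I|\le2$. The spectral calculation in the proof of [6, Theorem 9.1] shows that $S$ is a sector with $\lambda\le2$ and $\beta>\gamma_4$. It also gives a completion $\widehat B$ with residual gap $\gamma_4$. The corresponding eigenspace has the orthonormal basis $w(x_1),\dots,w(x_d)$, where $w$ is a unit eigenvector of $-B$ for $\gamma_4$.

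Hence $\mathcal E(\rho)\ge\gamma_4$, and equality forces the range of $\rho$ into this $d$-dimensional space. Conversely, Lemma 3.2 for $Q_4$ and $ww^\sharp$ supplies a function $\psi$. Applying its certificate in coordinate $i$ gives, for every completion $R$,
$$\langle w(x_i),-Rw(x_i)\rangle\le\langle\psi(x_i),-Ru(x_i)\rangle=\gamma_4 .$$
The normalized projector onto the eigenspace therefore minimizes $\mathcal E$. Thus $\gamma=\gamma_4$ and $m=d$. □

### 8.3. A real nonnormal mode

Suppose the only eigenvalue of $Q|_{\mathbf 1^\perp}$ with largest real part is a simple real eigenvalue $-\beta$. Suppose its spectral projector $G$ has $\kappa=\|G\|_2>1$. The nonzero eigenvalues of $(G+G^\sharp)/2$ are $(1\pm\kappa)/2$. Lemma 4.1(b) gives $\Phi=\Psi=\kappa^2-(1+\kappa)^2/4$. Theorem 7.1(B), with $S=\mathbb R\mathbf 1$, yields
$$N^*\sim\frac{8h_\alpha}{(3\kappa+1)(\kappa-1)}\,e^{2\beta\tau}.$$

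### 8.4. The driven ring

The three-state ring of [1] has rates $2$ and $1$ in the two directions. Lemma 4.1(c) applies with $S=\mathbb R\mathbf 1$, $\beta=9/2$, $\omega=\sqrt3/2$ and rank two. Thus $N^*\sim2h_\alpha e^{9\tau}/\Phi(\tau)$, with $\Phi$ periodic.

If $\cos\omega\tau\le0$, the choices $x=0$ and $\nu=0$ show that $\Phi=2$. If $\omega\tau\in2\pi\mathbb Z$, a unit atom at $\beta$ gives
$$\Phi\le2\sup_{x\ge0}(\omega xe^{-\beta x})^2=\frac{2}{27e^2}.$$
Consequently $N^*/(h_\alpha e^{9\tau})$ has lower limit $1$ and upper limit at least $27e^2>199$. Even for a normal generator, the optimal prefactor need not converge.

### 8.5. A factor $\tau^2$ without Jordan blocks

Take the orthogonal vectors
$$u=(-2,-1,0,1,2)^\top,\quad z=(-1,2,0,-2,1)^\top,\quad x=(3,-2,-2,-2,3)^\top,\quad y=(0,1,-2,1,0)^\top .$$
Put $Q_5=-uu^\top-\frac{23}{10}zz^\top-\frac23xx^\top-\frac{14}3yy^\top+\frac13(xy^\top-yx^\top)$, that is,
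$$Q_5=\frac1{30}\begin{pmatrix}-369&228&60&72&9\\168&-526&260&86&12\\180&140&-640&140&180\\12&86&260&-526&168\\9&72&60&228&-369\end{pmatrix}.$$
Its stationary law is uniform, and $-Q_5$ has eigenvalues $0,10,23,24\pm2i$.

For $S=\operatorname{span}\{\mathbf 1,u\}$, the level $\beta=23$ is reversible, with eigenvector $z$. The symmetric path with rates $20,30,30,20$ is a completion with relaxation rates $0,10,30,60,100$. Hence $\gamma\ge30$. The completion $(Q_5+Q_5^\top)/2$ is positive.

If $R$ completes $S^+$, then $y_1=y_5=0$ gives
$$0\le R_{15}=\frac{63}{10}-\frac3{10}\cdot\frac{x^\top(-R)x}{x^\top x}.$$
Thus $\gamma(S^+)\le21<\beta$, and Theorem 7.1(C) gives
$$N^*(Q_5,\tau,\alpha)\asymp h_\alpha\tau^2e^{46\tau}.$$

## 9. Relation to prior work

The closest work is Petkov [6]. Lemma 3.2 extends his ordered certificate to several modes. The saturation estimate (6), the transfer of the certificate through an auxiliary short time, and the scalar Jensen step adapt his Sections 5 and 10. The generator $\mathcal G$ in Lemma 4.2 is his tensor lift, and nonnegative hidden weights already occur in his tilt lemma. The additions here are the entropy formula (1) with its two matching bounds, the compensator lemma, and the rotated hidden comparators. Parts (B) and (C) also settle, under their hypotheses, cases of the regime $\gamma\ge\beta$ left open in [6, Section 10].

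The contract and the chain-rule method for lower bounds come from Aznagulov [1]. His Eq. (3) gives the order for normal generators. His Eq. (12) gives an upper bound with a Jordan factor when the slowest irreversibly visible level is one real eigenvalue or one complex pair. Part (B) adds a matching nonnormal lower bound and, in the stated cases, the constant.

The two-boundary test and the quantity $h_\alpha$ are Wald's [10]. Randomizing over experiments by a max–min principle goes back to Chernoff [3]. Sethi, Sagar, Agrawal, Basu and Karthik [7] obtain first-order optimal sequential tests as $\alpha\to0$ for compact classes of fully observed ergodic Markov nulls, also using Poisson-equation corrections. Our nulls are hidden and have unbounded dimension and mixing time, and $\alpha$ may stay fixed.

Duality for spectral-gap maximization is developed by Sun, Boyd, Xiao and Diaconis [9], and entropic smoothing of an extreme eigenvalue by Nesterov [5]. The map $\mathcal O$ is the Halmos dilation [4]. Lemma 6.2 uses a standard Feynman–Kac operator estimate; see [2] for related trajectory bounds.

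## References

[1] Murad Aznagulov, *The spectral cost of detecting nonequilibrium at finite temporal resolution*, 2026, arXiv:2609.37205.

[2] George Bakewell-Smith, Federico Girotti, Mădălin Guţă, and Juan P. Garrahan, *General upper bounds on fluctuations of trajectory observables*, Physical Review Letters **131** (2023), 197101.

[3] Herman Chernoff, *Sequential design of experiments*, Annals of Mathematical Statistics **30** (1959), 755–770.

[4] Paul R. Halmos, *Normal dilations and extensions of operators*, Summa Brasiliensis Mathematicae **2** (1950), 125–134.

[5] Yurii Nesterov, *Smoothing technique and its applications in semidefinite optimization*, Mathematical Programming **110** (2007), 245–259.

[6] Samuil Petkov, *Observation cost of nonequilibrium in nonnormal networks: a matched exponent for an explicit four-state generator*, 2026, hexagon:2611.00661v1.

[7] Alhad Sethi, Kavali Sofia Sagar, Shubhada Agrawal, Debabrota Basu, and P. N. Karthik, *Asymptotically optimal sequential testing with Markovian data*, 2026, arXiv:2602.17587.

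[8] Maurice Sion, *On general minimax theorems*, Pacific Journal of Mathematics **8** (1958), 171–176.

[9] Jun Sun, Stephen Boyd, Lin Xiao, and Persi Diaconis, *The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem*, SIAM Review **48** (2006), 681–699.

[10] Abraham Wald, *Sequential tests of statistical hypotheses*, Annals of Mathematical Statistics **16** (1945), 117–186.
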